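# Exact Thresholds for Constant-Step Fully Parallel Splitting on Stable Principal Component Pursuit: The Price of One Missing Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable principal component pursuit (SPCP) has three blocks, and fully parallel methods for it are tuned accordingly. We ask how many of these blocks count for stability. We study the proximal fully parallel splitting method with proximal weight $\nu\beta$, Glowinski factor $\eta$, and a constant correction step $\alpha\in(0,2)$ with $\alpha\eta<2$. Put $c=\alpha(2+\eta(2-\alpha))/4$. For every completely observed matrix, the threshold for convergence from all initial points is $1+\nu=mc$, where $m\in(2,3)$ is explicit and tends to $2$ as the noise parameter tends to zero. If even one entry is missing, such convergence holds if and only if $1+\nu\ge3c$. Between the two thresholds the method still converges locally on every instance. Nevertheless, without correction ($\alpha=1$) and from the zero initial point, it diverges with probability tending to one when a fixed fraction of the entries is missing at random. This holds for large matrices with independent, bounded, nondegenerate entries, bounded aspect ratio, and the usual sparsity weight. Masking the sparse block restores global convergence above the lower threshold.

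## 1. Introduction

Let $D\in\mathbb R^{p\times q}$ be observed on an index set $\Omega$, and let $P_\Omega$ set the other entries to zero. To split $D$ into a low-rank part, a sparse part, and noise, the SPCP model [2, 3] solves

$$\min\ \|X_1\|_*+\tau\|X_2\|_1+\frac1{2\mu}\|P_\Omega X_3\|^2\quad\text{s.t.}\quad X_1+X_2+X_3=D,\tag{1}$$

where $\tau,\mu>0$. The usual weight for $p\ge q$ is $\tau=1/\sqrt p$.

Each block of (1) has a simple proximal map, so variants of the alternating direction method of multipliers (ADMM) are attractive. Their direct sequential and parallel forms can fail on general convex programs [4, 5]. The fully parallel form has two standard remedies.

The first is a proximal term of weight $\nu\beta$, where $\beta$ is the penalty parameter. For three blocks and a Glowinski factor $\eta\in(0,2)$, Deng et al. [6] require $1+\nu>3/(2-\eta)$; see also [7]. He, Ma, and Yuan [8] improved this to $1+\nu>3(2+\eta)/4$.

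The second is a correction step. For $\nu=0$ and $\eta=1$, He, Hou, and Yuan [5] allow constant steps $\alpha<2-\sqrt3$; a different correction appears in [9]. The proximal fully parallel splitting method (PFPSM) of Sun, Liu, and Sun [1] combines both remedies for $\eta\in(\sqrt3/2,2/\sqrt3)$, and its authors ask for a wider range.

These conditions treat the three blocks alike. In (1), however, the third block is strongly convex at observed entries, while the second vanishes at missing entries in every solution. Near a solution, at most two blocks can move freely at any entry. *Does SPCP behave as a two-block or as a three-block problem under fully parallel splitting?*

We answer this for PFPSM with a constant step $\alpha\in(0,2)$ and $\alpha\eta<2$. Set

$$s=1+\nu,\qquad c=\frac{\alpha\,(2+\eta(2-\alpha))}{4},\qquad m=2+\frac{2\beta\mu s}{2\beta\mu s+2-\alpha}.\tag{2}$$

The answer has three parts.

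1. With complete data, the method converges from every initial point if $s>mc$, and diverges from some if $s<mc$. With at least one missing entry, it converges from every initial point if and only if $s\ge3c$. Both statements hold for each $D$ and $\tau$ separately (Theorem 4).
2. For $s>mc$ and any $\Omega$, the method converges locally, with a radius independent of $D$. It converges globally if the sparse block is kept at zero on the missing entries (Theorem 6).
3. For $\alpha=1$, the zero initial point does not benefit from the lower threshold. Under Assumption 11, which describes large data with randomly missing entries, the method diverges with probability tending to one whenever $s<3c$ (Theorem 15).

For $\alpha=1$, the sufficiency of $s>3c$ is due to [8]. Our results show that this bound is exact on every incomplete instance of (1). They also lower it by a factor approaching $3/2$ for complete data or a masked sparse block.

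Lin, Ma, and Zhang [10] exploited a fully observed quadratic block in the *sequential* ADMM. The device of constraining the sparse part to $\Omega$ is not new; see, for example, the two-block method in [11]. Our energy identity is of the type used in [8, 12]. The resolvent technique of Section 4 is standard in random matrix theory [13], where Gaussian fluctuations of the entries of matrix functions are known for Wigner matrices [14].

Section 2 states the method and the energy identity. Section 3 determines the thresholds, and Section 4 treats the zero initial point. Section 5 evaluates the thresholds numerically, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Denote the three terms in the objective of (1) by $\theta_1,\theta_2,\theta_3$, and put $W=(X_1,X_2,X_3,\Lambda)$. The following is the constant-step form of PFPSM [1, Remark 12], with the scalar proximal matrices used in the experiments of [1].

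*Algorithm 1.* Choose $\beta,\eta>0$, $\nu>-1$, $\alpha\in(0,2)$, and $W^0$. Let $R^k=\sum_iX_i^k-D$.

*Step 1 (prediction).* For $i=1,2,3$, compute in parallel

$$\widetilde X_i^k=\arg\min_X\Big\{\theta_i(X)-\langle\Lambda^k,X\rangle+\frac\beta2\|X-X_i^k+R^k\|^2+\frac{\nu\beta}2\|X-X_i^k\|^2\Big\},$$

and set $\widetilde\Lambda^k=\Lambda^k-\eta\beta(\sum_i\widetilde X_i^k-D)$.

*Step 2 (correction).* Set $W^{k+1}=W^k+\alpha(\widetilde W^k-W^k)$.

The choice $\alpha=1$ removes the correction. We say that the method *diverges exponentially* if $\limsup_k\|W^k\|^{1/k}>1$.

Replacing $(X_i,D,\mu)$ by $(\beta X_i,\beta D,\beta\mu)$ reduces the method to the case $\beta=1$, which we assume in all proofs. Put

$$\rho=\frac1{\beta\mu},\qquad a=1-\frac\alpha2,\qquad b=1-\frac{\alpha\eta}2 .$$

Then $c=\alpha(1+a\eta)/2$ and $m/s=2/s+1/(s+a\rho)$. The optimality conditions of Step 1 are

$$G_i^k:=\Lambda^k-R^k-s(\widetilde X_i^k-X_i^k)\in\partial\theta_i(\widetilde X_i^k).\tag{3}$$

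In particular,

$$\|G_1^k\|_2\le1,\qquad |(G_2^k)_{ij}|\le\tau,\qquad G_3^k=\rho P_\Omega\widetilde X_3^k.\tag{4}$$

Proximal maps are nonexpansive, so the map $W^k\mapsto W^{k+1}$ is Lipschitz, with a constant depending only on $\alpha,\eta,s$. Its fixed points are the KKT points of (1). These exist because the objective is finite, the constraint is linear, and the feasible level sets are bounded. At a KKT point, $\Lambda^*=\rho P_\Omega X_3^*$. Since also $\Lambda^*\in\tau\partial\|X_2^*\|_1$, we have

$$\Lambda^*_{ij}=(X_2^*)_{ij}=0\quad\text{for }(i,j)\notin\Omega.\tag{5}$$

Define the quadratic forms

$$\begin{aligned}V(x,\lambda)&=s\sum_i\|x_i\|^2+2a\rho\|P_\Omega x_3\|^2-(c-ab)\Big\|\sum_ix_i\Big\|^2+\frac1\eta\|\lambda\|^2,\\ Q(d)&=s\sum_i\|d_i\|^2+a\rho\|P_\Omega d_3\|^2-c\Big\|\sum_id_i\Big\|^2.\end{aligned}$$

**Lemma 2.** *Let $W^*$ be a KKT point, $d_i^k=\widetilde X_i^k-X_i^k$, and $\delta^k=\sum_id_i^k$. Then*

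$$V(W^k-W^*)-V(W^{k+1}-W^*)\ge2\alpha b\Big\|R^k+\frac\alpha2\delta^k\Big\|^2+2\alpha a\,Q(d^k).\tag{6}$$

*This remains true if $\theta_1,\theta_2$ are replaced by any closed proper convex functions.*

*Proof.* Drop the index $k$, write $(x,\lambda)=W^k-W^*$, and mark the next iterate by $+$. Then $R=\sum_ix_i$. Monotonicity of the subdifferentials in (3) gives

$$\langle\lambda-R,R+\delta\rangle-s\sum_i\langle d_i,x_i+d_i\rangle\ge\rho\|P_\Omega(x_3+d_3)\|^2.\tag{7}$$

Let $\bar R=R+\alpha\delta/2$. Then $R+\delta=\bar R+a\delta$ and $2\alpha\langle\bar R,\delta\rangle=\|R^+\|^2-\|R\|^2$. Expanding the squares, we obtain

$$\begin{aligned}
2\alpha\langle\lambda,R+\delta\rangle&=\eta^{-1}(\|\lambda\|^2-\|\lambda^+\|^2)+\alpha^2\eta\|R+\delta\|^2,\\
\tfrac{\alpha\eta}2\|R+\delta\|^2-\langle R,R+\delta\rangle&=-b\|\bar R\|^2+(c-ab)\langle\bar R,\delta\rangle+ac\|\delta\|^2,\\
2\alpha\langle d_i,x_i+d_i\rangle&=\|x_i^+\|^2-\|x_i\|^2+2\alpha a\|d_i\|^2.
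\end{aligned}$$

Writing $x_3+d_3=(x_3+\alpha d_3/2)+ad_3$ gives

$$2\alpha\|P_\Omega(x_3+d_3)\|^2\ge2a(\|P_\Omega x_3^+\|^2-\|P_\Omega x_3\|^2)+2\alpha a^2\|P_\Omega d_3\|^2.$$

Multiplying (7) by $2\alpha$ and substituting these four relations yields (6). $\square$

We shall use the usual Fejér argument. Suppose that $V$ is positive definite, that $V(W^k-W^*)$ converges for each KKT point, and that $\widetilde W^k-W^k\to0$. Then the iterates have a cluster point, and it is a KKT point. Taking it as $W^*$ shows that the whole sequence converges.

## 3. The Two Convergence Thresholds

We first locate the instability. By (4), each entry of the iteration obeys a linear recursion with bounded forcing.

**Lemma 3.** *Suppose that $s<mc$ and some entry is observed, or that $s<3c$ and some entry is missing. Then Algorithm 1 diverges exponentially from a nonempty open set of initial points.*

*Proof.* Fix such an entry, and let $\rho'=\rho$ if it is observed and $\rho'=0$ otherwise. Let $v^k\in\mathbb R^3$ collect this entry of $X_1^k+X_2^k$, $X_3^k$, and $\Lambda^k$. By (3) and (4),

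$$v^{k+1}=\mathcal Bv^k+f^k,$$

where $\mathcal B$ is the iteration matrix for $D=G_1=G_2=0$. The forcing $f^k$ is bounded independently of $k$ and $W^0$.

For $w\le-2/\alpha$, put

$$r(w)=\frac2{sw}+\frac1{(s+\rho')w+\rho'},\qquad F(w)=-\Big(1+\eta+\frac\eta w\Big)r(w).$$

If $F(w)=1$, substitution in (3), with $\Lambda-R=1$, shows that

$$\Big(\frac2{sw},\ \frac1{(s+\rho')w+\rho'},\ -\frac{\eta(1+w)}w\,r(w)\Big)\tag{8}$$

is an eigenvector of $\mathcal B$ with eigenvalue $1+\alpha w$. The function $F$ is continuous and tends to $0$ at $-\infty$. Moreover, $F(-2/\alpha)$ equals $mc/s$ at an observed entry and $3c/s$ at a missing one. Hence $\mathcal B$ has an eigenvalue $z<-1$.

Applying a corresponding left eigenvector to $v^k$ gives a scalar sequence with $|\xi^{k+1}-z\xi^k|\le C$. It grows geometrically whenever $|\xi^0|>C/(|z|-1)$. $\square$

**Theorem 4.** *Let $\alpha\eta<2$, and fix any $D$ and $\tau>0$.*

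*(i) Suppose that all entries are observed. If $s>mc$, Algorithm 1 converges to a KKT point from every initial point. If $s<mc$, it diverges exponentially from some initial points.*

*(ii) Suppose that at least one entry is missing. Then Algorithm 1 converges to a KKT point from every initial point if and only if $s\ge3c$.*

*Proof.* Both divergence statements follow from Lemma 3.

(i) At an observed entry, the Cauchy–Schwarz inequality gives

$$(d_1+d_2+d_3)^2\le\frac ms\big(sd_1^2+sd_2^2+(s+a\rho)d_3^2\big).\tag{9}$$

Thus $Q$ is positive definite when $s>mc$. So is $V$, because $ab>0$. Summing (6) gives $d^k\to0$ and $R^k\to0$, and the Fejér argument applies.

(ii) Let $s\ge3c$. Since $c-ab<s/3$, the form $V$ is positive definite. Also

$$Q(d)=s\sum_i\|d_i-\delta/3\|^2+(s/3-c)\|\delta\|^2+a\rho\|P_\Omega d_3\|^2.$$

Therefore (6) gives $R^k+\alpha\delta^k/2\to0$, $d_i^k-\delta^k/3\to0$, and $P_\Omega\delta^k\to0$.

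At a missing entry $G_3^k=0$, so $G_2^k=s(d_3^k-d_2^k)\to0$ there. Eventually this entry of $G_2^k$ is smaller than $\tau$ in absolute value, which forces the entry of $\widetilde X_2^k$ to vanish. From then on, the entry of $X_2^k$ is multiplied by $1-\alpha$ at each step. Hence $d_2^k\to0$, and so $\delta^k\to0$, at missing entries too. The Fejér argument completes the proof. $\square$

*Remark 5.* (a) If $\alpha\eta\ge2$, then $c\ge1$. Lemma 3 then gives divergence for $\nu\le1$ in case (i), and for $\nu<2$ in case (ii). In these ranges the hypothesis $\alpha\eta<2$ loses nothing. In particular, for incomplete data and $\nu<2$, the exact range of the Glowinski factor is

$$0<\eta\le\frac{4(1+\nu)-6\alpha}{3\alpha(2-\alpha)}.$$

(b) Convergence can fail in (i) when $s=mc$. Take $\tau=1/\sqrt p$, and let $E$ have first column $\mathbf 1/\sqrt p$ and all other columns zero. The multiples of $E$ are preserved by all three proximal maps, and $\theta_1(xE)=\theta_2(xE)=|x|$. For $\beta=1$ and $D=(2+1/\rho)E$, the point $(E,E,E/\rho,E)$ is a KKT point. Near it, the iteration on multiples of $E$ is affine. Small multiples of (8) with $w=-2/\alpha$, the first component being shared equally by $X_1$ and $X_2$, give orbits of period two.

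The *masked* algorithm is Algorithm 1 with $\widetilde X_2^k$ replaced by $P_\Omega\widetilde X_2^k$, also in the multiplier update. Let $\mathcal S=\{W:X_2=P_\Omega X_2\}$.

**Theorem 6.** *Let $\alpha\eta<2$ and $s>mc$, and let $D,\Omega,\tau$ be arbitrary.*

*(i) The masked algorithm converges to a KKT point of (1) from every $W^0\in\mathcal S$.*

*(ii) There is $\varepsilon_0>0$, depending only on $\alpha,\eta,\nu,\beta\mu$, such that Algorithm 1 itself converges to a KKT point whenever*

$$\beta\sum_i\|X_i^0-X_i^*\|+\|\Lambda^0-\Lambda^*\|\le\varepsilon_0\tau$$

*for some KKT point $W^*$.*

*Proof.* (i) The masked algorithm is Algorithm 1 with the constraint $X_2=P_\Omega X_2$ included in $\theta_2$. By (5), which holds for both problems, the KKT points are unchanged. The iterates stay in $\mathcal S$.

At a missing entry we now have $(d_1+d_3)^2\le2(d_1^2+d_3^2)$, and $2<m$. Together with (9), this makes $Q$ and $V$ positive definite on $\mathcal S$, with constants depending only on the parameters. Let $\mathcal T$ be the masked iteration map. By (6), for some $\kappa>0$,

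$$V(\mathcal TW-W^*)\le V(W-W^*)-\kappa\|\mathcal TW-W\|^2\qquad(W\in\mathcal S).\tag{10}$$

The Fejér argument on $\mathcal S$ proves (i).

(ii) Write $W^k=Y^k+Z^k$, where $Y^k\in\mathcal S$ and $Z^k$ is the part of $X_2^k$ outside $\Omega$. A step of Algorithm 1 coincides with a masked step if

$$|(sX_2^k+\Lambda^k-R^k)_{ij}|\le\tau\quad\text{for all }(i,j)\notin\Omega.$$

By (5), this holds when $\|W^k-W^*\|\le\tau/C_1$, where $C_1$ depends only on $s$. For such a step, the Lipschitz property of $\mathcal T$ gives

$$Z^{k+1}=(1-\alpha)Z^k,\qquad\|Y^{k+1}-\mathcal TY^k\|\le C_2\|Z^k\|.$$

These errors are summable. By (10) and the triangle inequality for $\sqrt V$, we have $\|W^k-W^*\|\le C_3\|W^0-W^*\|$ as long as all earlier steps are masked steps. For small $\varepsilon_0$, induction shows that every step is a masked step.

For every KKT point, the increases of $\sqrt{V(Y^k-W^*)}$ are then summable, so this quantity converges. Now (10) gives $\mathcal TY^k-Y^k\to0$. The Fejér argument applies to $Y^k$, and $Z^k\to0$. $\square$

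Thus, for $mc<s<3c$, no analysis near the solution can detect the divergence in Theorem 4(ii). The next section shows that it nevertheless occurs from the standard initial point.

## 4. Divergence from the Zero Initial Point

Throughout this section, $\alpha=1$, $\eta<2$, $W^0=0$, and $p\ge q$. Missing entries are stored as zeros, so $D=P_\Omega D$. Note that $c=(2+\eta)/4$ and $G_1^k\in\partial\|X_1^{k+1}\|_*$.

### 4.1. A Criterion in Terms of the Polar Factor

For a sequence $f^k$, write $\hat f(z)=\sum_{k\ge0}f^kz^{-k}$. Put $h(z)=s/3$ at a missing entry. At an observed entry, put

$$h(z)=\Big(\frac2s+\frac{z-1}{(s+\rho)z-s}\Big)^{-1}=h_0+\frac{h_1}{z-w_0},$$

where

$$w_0=\frac{3s}{3s+2\rho}\in(0,1),\qquad h_0=\frac{s(s+\rho)}{3s+2\rho}>0,\qquad h_1=h_0\Big(w_0-\frac s{s+\rho}\Big)>0.$$

In the observed case $h(-1)=s/m$. In both cases, define

$$\chi(z)=(z-1)^2h(z)+(1+\eta)z-1.$$

**Lemma 7.** *Entry by entry, as power series in $1/z$,*

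$$\chi\hat R=-z\big((z-1)h+\eta\big)D-\frac{(z-1)h}s(\hat G_1+\hat G_2).\tag{11}$$

*Proof.* Let $e^k=\Lambda^k-R^k$, and let $\rho'$ be as in Lemma 3. By (3),

$$s(z-1)\hat X_i=\hat e-\hat G_i\quad(i=1,2),\qquad((s+\rho')z-s)\hat X_3=\hat e.\tag{12}$$

Since $\sum_i\hat X_i=\hat R+zD/(z-1)$, it follows that

$$\hat e=h\big((z-1)\hat R+zD+(\hat G_1+\hat G_2)/s\big).$$

The multiplier update and $R^0=-D$ give $\hat e=-\eta z(\hat R+D)/(z-1)-\hat R$. Equating the two expressions proves (11). $\square$

Let $\ell_k$ and $r_k$ be the values of $X_1^k$ and $R^k$ in the scalar recursion at an observed entry with $D=1$ and $G_1=G_2=0$.

**Lemma 8.** *If $s\ge mc$, then $\ell_k>0$ for all $k\ge1$.*

*Proof.* First let $s>mc$. By (11),

$$\Phi(z):=1-2\sum_{k\ge1}r_kz^{-k}=\frac{(z^2-1)h+\eta z-(z-1)}{\chi(z)}.$$

For $z=e^{\mathrm i\omega}$, put $H=2h-1$ and $v=1-\cos\omega$. After division by $z$, the numerator is $\mathrm iH\sin\omega+\eta-v$ and the denominator is $-vH+\eta+\mathrm i\sin\omega$. The real part of the first times the conjugate of the second is

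$$v(2-\eta)\operatorname{Re}H-\eta\sin\omega\operatorname{Im}H+\eta^2-\eta v.\tag{13}$$

The partial fraction form of $h$ gives $\sin\omega\operatorname{Im}H\le0$ and $\operatorname{Re}H\ge H(-1)>\eta/2$. So (13) is at least $\eta^2(1-v/2)$, with strict inequality when $v>0$. Hence $\chi\ne0$ and $\operatorname{Re}\Phi>0$ on the unit circle.

The sequence $r_k$ is bounded, by (9) and Lemma 2 with $\theta_1=\theta_2=0$. Thus the rational function $\Phi$ has no pole in $|z|\ge1$. The positive function $\operatorname{Re}\Phi(e^{\mathrm i\omega})$ has mean $1$ and Fourier coefficients $-r_k$. Therefore $|r_k|\le1$. Since $s/m$ increases with $s$, continuity in $s$ extends this bound to the case $s=mc$.

Put $y_k=r_k+1\ge0$, and note that $y_1=1/h_0>0$. By (12), $\hat\ell=h\hat y/s$. All coefficients of $h$ as a series in $1/z$ are positive, so $\ell_k>0$ for $k\ge1$. $\square$

Suppose now that $s<3c$. For $h=s/3$, the quadratic $\chi$ has $\chi(-1)=4(s/3-c)<0$, so it has a unique root $z_0<-1$. Define

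$$K=\frac{|z_0|+1}{|z_0|-1},\qquad\bar G=(1-z_0^{-1})\sum_{k\ge0}z_0^{-k}G_1^k,\qquad B=\sqrt q\,(1+\tau\sqrt p).$$

The weights in $\bar G$ sum to one. By (4), $\|G_1^k\|+\|G_2^k\|\le B$.

Let $D=\sum_{l\le q}\sigma_lu_lv_l^\top$ be a singular value decomposition, and let $O=\sum_{l\le q}u_lv_l^\top$ be the corresponding polar factor. Write $n_D(\sigma)$ for the number of $\sigma_l$ below $\sigma$.

**Lemma 9.** *Let $s<3c$ and $\beta=1$. The following hold with constants independent of $D,\Omega,\tau,p,q$.*

*(i) If the method does not diverge exponentially, then $|\bar G_{ij}|\le K\tau$ for all $(i,j)\notin\Omega$. If in addition $s<mc$, then $\|D\|\le CB$.*

*(ii) If $s\ge mc$, then for every $k$ and every $\sigma>0$,*

$$\|G_1^k-O\|^2\le4n_D(\sigma)+C_k\sqrt q\,B/\sigma.$$

*Proof.* (i) All the series in (11) converge for $|z|>1$. At a missing entry $D_{ij}=0$, so evaluation at $z_0$ gives $\hat G_1(z_0)=-\hat G_2(z_0)$ there. The bound on $\bar G_{ij}$ follows from (4).

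If $s<mc$, the function $\chi$ of an observed entry is negative at $-1$ and tends to $+\infty$ at $-\infty$. So it has a root $z<-1$, at which

$$(z-1)\big((z-1)h+\eta\big)=1-\eta-z\ne0.$$

By (11), $D$ is then a fixed multiple of $P_\Omega(\hat G_1+\hat G_2)(z)$. Hence $\|D\|\le CB$.

(ii) The recursion is linear in $D$ and the forcing terms $G_1^l,G_2^l$. Since $D$ vanishes outside $\Omega$, we have

$$X_1^{k+1}=\ell_{k+1}D+E_k,\qquad\|E_k\|\le C_k'B.$$

Using $\langle G_1^k,X_1^{k+1}\rangle=\|X_1^{k+1}\|_*$ and Lemma 8, we obtain

$$\sum_l\sigma_l(1-u_l^\top G_1^kv_l)=\|D\|_*-\langle G_1^k,D\rangle\le\frac{2\|E_k\|_*}{\ell_{k+1}}\le\frac{2C_k'\sqrt q\,B}{\ell_{k+1}}.$$

Finally, $\|(G_1^k-O)v_l\|^2\le2(1-u_l^\top G_1^kv_l)\le4$. Sum separately over $\sigma_l<\sigma$ and $\sigma_l\ge\sigma$. $\square$

**Theorem 10.** *Let $\alpha=1$, $\eta<2$, and $s<3c$. Suppose that $D=P_\Omega D$ has full column rank and that $|O_{ij}|>K\tau$ at some missing entry. Then, for every sufficiently large multiple of $D$, Algorithm 1 diverges exponentially from $W^0=0$.*

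*Proof.* If $s<mc$, use the last assertion of Lemma 9(i). Otherwise, Lemma 9(ii) shows that each $G_1^k$ tends to $O$ as the multiple grows. By dominated convergence $\bar G\to O$, so the bound in Lemma 9(i) eventually fails. $\square$

### 4.2. Randomly Missing Entries

A typical entry of a polar factor has size $1/\sqrt p$, the same order as $\tau$. The obstruction to convergence is that, for any fixed multiple of this size, a positive fraction of the missing entries exceeds it.

*Assumption 11.* The constants $A\ge1$ and $\vartheta\in(0,1)$ and the parameters $\beta,\mu,\eta,\nu$ are fixed, and $p\to\infty$ with $q\le p\le Aq$ and $\tau\le A/\sqrt p$. The full matrix $D^\circ$ has independent entries satisfying

$$|D^\circ_{ij}|\le A,\qquad\mathbb E(D^\circ_{ij})^2\ge1/A.$$

Each entry is missing with probability $\vartheta$, independently of everything else, and $D=P_\Omega D^\circ$.

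The means are unrestricted. The assumption covers any deterministic matrix whose entries are bounded above and away from zero in absolute value. It also covers any bounded low-rank matrix plus independent outliers with a fixed bounded, nonconstant law. The reduction to $\beta=1$ only changes $A$.

Put $M=D/\sqrt p$. The entries of $D$ are independent, with variance at least $v_0=\vartheta(1-\vartheta)/A$. Let $x$ be a row or column of $M$, or a part of one, and let $S\succeq0$ be fixed. Separating the mean of $x$ and expanding gives

$$\mathbb E\,x^\top Sx\ge\frac{v_0}p\operatorname{tr}S,\qquad\operatorname{Var}(x^\top Sx)\le\frac Cp\|S\|_2^2.\tag{14}$$

Below, $o_P$ refers to convergence in probability.

**Lemma 12.** *For each fixed $u>0$, we have $n_M(u)/p\le2u/\sqrt{v_0}+o_P(1)$.*

*Proof.* Let $y_j$ be column $j$ of $M$, and let $M_j$ be $M$ without it. By the Schur complement formula,

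$$\phi:=\frac{u^2}p\operatorname{tr}(M^\top M+u^2I)^{-1}=\frac1p\sum_j\frac1{1+y_j^\top(M_jM_j^\top+u^2I)^{-1}y_j}.$$

Since $p\ge q$, we have $\operatorname{tr}(M_jM_j^\top+u^2I)^{-1}\ge p\phi/u^2$. Applying (14) conditionally on $M_j$ gives

$$\phi\le(1+v_0\phi/u^2)^{-1}+o_P(1).$$

As $\phi\le1$, it follows that $\phi\le u/\sqrt{v_0}+o_P(1)$. Finally, $n_M(u)\le2p\phi$. $\square$

For $t\in(0,1)$, let $O_t=M(M^\top M+t^2I)^{-1/2}$.

**Lemma 13.** *For every $L>0$ there is $\varepsilon>0$, independent of $t$, such that for each $t\in(0,1)$ and all large $p$,*

$$\mathbb E\,\#\{(i,j)\notin\Omega:\ |(O_t)_{ij}|\ge L/\sqrt p\}\ge\varepsilon p^2.$$

*Proof.* Choose $(i,j)$ uniformly and independently of the data. Let $N$ be $M$ without row $i$ and column $j$. Let $x$ and $y$ be that row and that column with $M_{ij}$ deleted. Given $(i,j)$, the objects $N$, $x$, $y$ and the event $(i,j)\notin\Omega$ are independent.

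*Step 1: reduction to a bilinear form.* With $u^2=t^2+w^2$,

$$(O_t)_{ij}=\frac2\pi\int_0^\infty J\,dw,\qquad J=[M(M^\top M+u^2I)^{-1}]_{ij}.$$

The matrix in brackets has spectral norm at most $1/(2u)$, so $\mathbb EJ^2\le1/(4u^2p)$. Put

$$f=x^\top(N^\top N+u^2I)^{-1}x,\qquad g=y^\top(NN^\top+u^2I)^{-1}y,$$

$$\gamma=M_{ij}-y^\top N(N^\top N+u^2I)^{-1}x.$$

The Schur complement of $\begin{pmatrix}uI&M\\-M^\top&uI\end{pmatrix}$ onto the two indices $i$ and $p+j$ is

$$\begin{pmatrix}u(1+f)&\gamma\\-\gamma&u(1+g)\end{pmatrix}.$$

Inverting it gives $J=\gamma/\Theta$, where $\Theta=u^2(1+f)(1+g)+\gamma^2$.

Let $\bar f,\bar g$ be the conditional means given $(i,j,N)$, and put $\bar\Theta=u^2(1+\bar f)(1+\bar g)$. Since $\|x\|,\|y\|\le A$ and $u\ge t$, the quantities $f$, $g$, $|\gamma|$, and $\Theta/u^2$ are at most a constant $C_t$. Using $\gamma=J\Theta$, we find

$$|\gamma/\bar\Theta-J|=|J|\,|\Theta/\bar\Theta-1|\le C_t'|J|\big(|f-\bar f|+|g-\bar g|+|J|\big).$$

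By (14) and Cauchy–Schwarz, the expectation of the right side is at most $C_t''/(u^2p)$. This is integrable in $w$. Hence, on the event $(i,j)\notin\Omega$,

$$\sqrt p\,(O_t)_{ij}=-\sqrt p\,y^\top Tx+o_P(1),\qquad T=\frac2\pi\int_0^\infty\frac{N(N^\top N+u^2I)^{-1}}{\bar\Theta}\,dw.\tag{15}$$

The matrix $T$ depends only on $(i,j,N)$.

*Step 2: many rows of $T$ are large.* All constants $\kappa_l>0$ below are independent of $t$ and $p$. By Lemma 12, the bound $\|M\|^2\le A^2q$, and interlacing, with probability tending to one $N$ has at least $q/2$ singular values in $[\kappa_1,1/\kappa_1]$.

The matrix $T$ has the same singular vectors as $N$. For $w\in[1,2]$ we have $1\le u^2\le5$ and $\bar\Theta\le5(1+A^2)^2$. Keeping only this part of the integral shows that $TT^\top\succeq\kappa_2\Pi$, where $\Pi$ is an orthogonal projector of rank at least $q/2$. The diagonal entries of $\Pi$ lie in $[0,1]$, so at least $\kappa_3p$ rows of $T$ have norm at least $\kappa_3$.

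*Step 3: tails.* Let $Z=\sum_lv_l\xi_l$, where the $\xi_l$ are independent, $|\xi_l|\le A$, and $\operatorname{Var}\xi_l\ge v_0$. Applying the Paley–Zygmund inequality to the squared difference of two independent copies of $Z$ gives

$$\mathbb P(|Z|\ge\kappa_4\|v\|)\ge\kappa_4.\tag{16}$$

Apply (16) to the coordinates of $Tx$ belonging to the rows from Step 2. The number of coordinates of magnitude at least $\kappa_3\kappa_4/\sqrt p$ has conditional mean at least $\kappa_3\kappa_4p$ and never exceeds $p$. Thus, with conditional probability at least $\kappa_5$, the vector $v=Tx$ has at least $\kappa_5p$ coordinates of magnitude at least $\kappa_5/\sqrt p$.

Fix such a $v$, and let $Z=\sum_lv_l(\sqrt p\,y_l)$. We claim that $\mathbb P(|Z|\ge L+1)$ is bounded below for large $p$. If $\|v\|\ge(L+1)/\kappa_4$, this follows from (16).

Otherwise, at least $\kappa_5p/2$ coordinates have magnitude between $\kappa_5/\sqrt p$ and $C_L/\sqrt p$. Let $Z'$ be the centered sum over these coordinates. By the Berry–Esseen theorem, both $\mathbb P(Z'\ge L+1)$ and $\mathbb P(Z'\le-L-1)$ are bounded below. Since $Z-Z'$ is independent of $Z'$, the claim follows by conditioning on the sign of $Z-Z'$.

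Multiplying these probabilities by $\vartheta$ and using (15) proves the lemma. $\square$

The next lemma expresses this tail bound through the nuclear norm, where concentration is easy to prove. Define

$$\Gamma_L=\max\Big\{\|D\|_*-\|D+\Delta\|_*-\frac L{\sqrt p}\|\Delta\|_1:\ P_\Omega\Delta=0,\ |\Delta_{ij}|\le1\Big\}.$$

**Lemma 14.** *For every $L>0$ there is $\varepsilon'>0$ such that $\mathbb P(\Gamma_L\ge\varepsilon'p^{3/2})\to1$.*

*Proof.* The function $\mathcal N_t(Y)=\operatorname{tr}(Y^\top Y+t^2pI)^{1/2}$ dominates $\|Y\|_*$, and its gradient at $D$ is $O_t$. For every even convex function $\varphi$, the function $\sum_l\varphi(\sigma_l(Y))$ is convex [15]. Taking $\varphi(\sigma)=\sigma^2/(2t\sqrt p)-\sqrt{\sigma^2+t^2p}$ gives

$$\|D+\Delta\|_*\le\mathcal N_t(D)+\langle O_t,\Delta\rangle+\frac{\|\Delta\|^2}{2t\sqrt p}.$$

Let $\mathcal I$ be the set counted in Lemma 13 for $L+1$. Choose $\Delta=-t\operatorname{sign}(O_t)$ on $\mathcal I$ and zero elsewhere. Then

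$$\Gamma_L\ge\frac{t|\mathcal I|}{2\sqrt p}-\big(\mathcal N_t(D)-\|D\|_*\big).$$

Separating the singular values of $M$ at $\sqrt t$ gives

$$\mathcal N_t(D)-\|D\|_*\le\sqrt p\,\big(t\,n_M(\sqrt t)+p\,t^{3/2}/2\big).$$

By Lemmas 12 and 13, $\mathbb E\Gamma_L\ge(\varepsilon t/2-Ct^{3/2}-o(1))p^{3/2}$. Fix $t$ so small that $\varepsilon t/2>Ct^{3/2}$.

Changing one row of $(D,\Omega)$ changes $\Gamma_L$ by at most $(4A+1)\sqrt q$. To see this, set that row of an optimal $\Delta$ to zero and use the triangle inequality. The Efron–Stein inequality [16] now gives $\operatorname{Var}\Gamma_L\le Cp^2$, and Chebyshev's inequality completes the proof. $\square$

**Theorem 15.** *Let Assumption 11 hold, with $\alpha=1$, $\eta<2$, and $W^0=0$. If $1+\nu\ge3(2+\eta)/4$, Algorithm 1 always converges. If $1+\nu<3(2+\eta)/4$, it diverges exponentially with probability tending to one.*

*Proof.* The first statement follows from Theorem 4, so let $s<3c$. Note that $B\le(1+A)\sqrt p$.

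If $s<mc$, the result follows from Lemma 9(i), because $\|D\|^2\ge v_0pq/2$ with probability tending to one.

Let $s\ge mc$. Apply Lemma 9(ii) with $\sigma=u\sqrt p$, use Lemma 12, and let $u$ be arbitrarily small. This gives $\|G_1^k-O\|=o_P(\sqrt p)$ for each $k$. Since always $\|G_1^k-O\|\le2\sqrt q$, we also have $\|\bar G-O\|=o_P(\sqrt p)$.

On the event that the method does not diverge exponentially, Lemma 9(i) gives, for every $\Delta$ in the definition of $\Gamma_L$,

$$\|D+\Delta\|_*\ge\langle O,D+\Delta\rangle\ge\|D\|_*-\frac{KA}{\sqrt p}\|\Delta\|_1-p\,\|\bar G-O\|.$$

Hence $\Gamma_{KA}\le p\|\bar G-O\|=o_P(p^{3/2})$ on this event. By Lemma 14, its probability tends to zero. $\square$

## 5. Numerical Values of the Thresholds

Table 1 evaluates the formulas above; it does not report simulations. Its last column uses $\beta\mu=0.01$.

TABLE 1: Limits on the parameters for convergence from all initial points (in $\mathcal S$ for the masked algorithm).

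| Fixed parameters | Limit on | Earlier sufficient bound | Incomplete data | Complete data or masked |
|---|---|---|---|---|
| $\alpha=1,\ \eta=1.15$ | $\nu$, from below | $1.3625$ [8] | $1.3625$ | $0.60$ |
| $\nu=0,\ \eta=1$ | $\alpha$, from above | $0.268$ [5] | $0.367$ | $0.58$ |
| $\nu=0.9,\ \eta=1.15$ | $\alpha$, from above | $0.0071$ [1] | $0.7327$ | $1.34$ |

The experiments in [1] use $\nu=0.9$ and $\eta=1.15$, together with a dynamic step. With $\alpha=1$, these values lie strictly between the two thresholds whenever $\beta\mu\le0.18$. The correction can then be dropped for complete data, and for arbitrary data once the sparse block is masked. Without masking it cannot be dropped.

For a concrete instance with these parameters, take $p=q=100$ and $\tau=0.1$. Let $D$ vanish outside its leading block

$$d\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad\text{whose polar factor is}\qquad\frac1{\sqrt5}\begin{pmatrix}-1&2\\2&1\end{pmatrix}.$$

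From $W^0=0$, all iterates are supported on this block, so Theorem 10 applies to the $2\times2$ problem. Here $z_0\approx-1.729$ and $K\tau\approx0.374<1/\sqrt5$. If the entry $(1,1)$ is an observed zero, the uncorrected method converges for every $d$. If it is missing, the method diverges exponentially for all large $d$.

## 6. Conclusion

For constant-step fully parallel splitting with $\alpha\eta<2$, completely observed SPCP has the stability threshold of a problem with $m=2+O(\beta\mu)$ blocks. One missing entry raises the global threshold to that of three blocks, although local convergence persists. Without correction, the higher threshold also governs large random instances started from zero. Masking the sparse block removes this loss without changing the solutions.

Three questions remain open. We have not determined the convergence region when $\alpha\eta\ge2$ and $\nu$ lies beyond the ranges in Remark 5(a). The results for the zero initial point are proved only for $\alpha=1$. Finally, Theorem 15 is asymptotic and does not give the matrix size at which divergence becomes likely.
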